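# A ONE-SEQUENCE PROOF OF A COUPLED BEST PROXIMITY POINT THEOREM IN PARTIALLY ORDERED METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Choudhury, Metiya and Konar proved the existence of a coupled best proximity point for a proximally mixed monotone almost contraction in a complete ordered metric space. They assume a closed proximal set mapped into its counterpart, an ordered starting pair, and either continuity of the mapping or regularity of the order. We give a short, self-contained proof under the same hypotheses. It uses one second-order recurrence, whose even and odd terms converge to the two coordinates of the required point. The same estimate gives uniqueness under their additional comparability condition. An example is included.

**KEYWORDS:** Coupled best proximity point; almost contraction; partial order; second-order recurrence.

**AMS Subject Classification:** 47H10, 54H25, 39A10.

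## 1. INTRODUCTION AND PRELIMINARIES

A mapping between two disjoint subsets of a metric space has no fixed point, but it may move some point by exactly the distance between the subsets. Such a point is called a best proximity point; see [8]. Sintunavarat and Kumam [14] studied the analogous notion for mappings of two variables. Kumam et al. [11] combined it with the mixed monotone method of Gnana Bhaskar and Lakshmikantham [10].

For non-empty subsets $A,B$ of a metric space $(X,d)$, write

$$d(A,B)=\inf\{d(x,y):x\in A,\ y\in B\},$$
$$A_0=\{x\in A: d(x,y)=d(A,B)\text{ for some }y\in B\},$$
$$B_0=\{y\in B: d(x,y)=d(A,B)\text{ for some }x\in A\}.$$

Choudhury, Metiya and Konar [7, Theorems 2.1 and 2.2] obtained existence and uniqueness results in the ordered setting, for an inequality modelled on Berinde's almost contractions [2]. They construct two sequences simultaneously and order them by two lemmas from [11]. They then add two mirrored estimates and identify the two limits separately.

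The shortest alternative known to us combines two standard reductions. The first replaces the non-self mapping by a mapping into $A_0$, as done by Abkar and Gabeleh [1] and, for ordered spaces, by Gabeleh and Markin [9]. The second replaces the resulting mapping $G$ by the operator $(x,y)\mapsto(G(x,y),G(y,x))$ on a product metric space, as done by Berinde [3] and Samet et al. [13]; see [6, Section 4] for a recent instance. One must still transfer the hypotheses to the product, add the two estimates, and carry out or cite an ordered Picard iteration there.

We keep the first reduction and dispense with the second. The equations $x=G(x,y)$ and $y=G(y,x)$ say that $x,y,x,y,\dots$ solves the single recurrence

$$s_{n+2}=G(s_n,s_{n+1}).$$

The two coordinates thus become the two parities of one index. There is one sequence, one estimate, and one passage to the limit under each of the two alternative hypotheses. No product metric, geometric series, auxiliary lemma or fixed point theorem is used. The only added step is a one-line comparison of $s_3$ with $s_1$.

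The ingredients have precedents. The recurrence is the Gauss–Seidel form of the usual coupled iteration, and contractive recurrences of this kind go back to Prešić [12]. Prešić estimates distances between consecutive terms and obtains a convergent sequence. Here the sequence may diverge (Example 2.3), and we compare terms two steps apart. The eventual monotonicity of even and odd terms is well known for real difference equations; see Camouzis and Ladas [5]. Burgić, Kalabušić and Kulenović [4] studied global attractivity for second-order mixed monotone recurrences in ordered metric spaces. The vanishing of the almost contraction term along an orbit is used in [2] and [7]. Our contribution is the use of the single recurrence to prove the theorems of [7].

In what follows, $\preceq$ is a partial order on $X$.

**Definition 1.1** ([7, 11]). A mapping $F\colon A\times A\to B$ has the *proximal mixed monotone property on* $A_0\times A_0$ if, for all $x,y,u,v,p,q\in A_0$,

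$$x\preceq u,\quad d(p,F(x,y))=d(q,F(u,y))=d(A,B)\quad\Longrightarrow\quad p\preceq q$$

and

$$y\succeq v,\quad d(p,F(x,y))=d(q,F(x,v))=d(A,B)\quad\Longrightarrow\quad p\preceq q.$$

**Definition 1.2** ([10]). Two pairs $(x,y)$ and $(u,v)$ are *comparable* if either $x\preceq u$ and $y\succeq v$, or $x\succeq u$ and $y\preceq v$.

**Definition 1.3** ([14]). A *coupled best proximity point* of $F\colon A\times A\to B$ is a pair $(x,y)\in A\times A$ with

$$d(x,F(x,y))=d(y,F(y,x))=d(A,B).$$

Since $F$ takes values in $B$, every such pair lies in $A_0\times A_0$.

## 2. MAIN RESULTS

**Theorem 2.1** ([7, Theorem 2.1]). *Let $(X,d)$ be a complete metric space with a partial order $\preceq$. Let $A,B\subseteq X$ be non-empty and closed, with $A_0$ non-empty and closed. Let $F\colon A\times A\to B$ satisfy $F(A_0\times A_0)\subseteq B_0$ and have the proximal mixed monotone property on $A_0\times A_0$. Assume that there are $a,b,L\ge0$ with $a+b<1$ such that*

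$$d(p,q)\le a\,d(x,u)+b\,d(y,v)+L\min\{d(p,u),\,d(q,x),\,d(p,x),\,d(q,u)\}\tag{2.1}$$

*whenever $x,y,u,v,p,q\in A_0$, $x\preceq u$, $y\succeq v$ and $d(p,F(x,y))=d(q,F(u,v))=d(A,B)$. Assume also one of the following:*

*(a) $F$ is continuous;*

*(b) in $X$, the limit of a convergent nondecreasing sequence is an upper bound of its terms, and the limit of a convergent nonincreasing sequence is a lower bound of its terms.*

*If there are $x_0,y_0,x_1,y_1\in A_0$ with*

$$d(x_1,F(x_0,y_0))=d(y_1,F(y_0,x_0))=d(A,B),\qquad x_0\preceq x_1,\qquad y_0\succeq y_1,$$

*then $F$ has a coupled best proximity point in $A_0\times A_0$.*

*Proof.* For $x,y\in A_0$ we have $F(x,y)\in B_0$, so some $p\in A_0$ satisfies $d(p,F(x,y))=d(A,B)$. This $p$ is unique, by Definition 1.1 with $u=x$ and antisymmetry. Call it $G(x,y)$. Definition 1.1 then gives

$$x\preceq u,\ y\succeq v\quad\Longrightarrow\quad G(x,y)\preceq G(u,y)\preceq G(u,v).\tag{2.2}$$

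Inequality (2.1) is unchanged when $(x,y,p)$ and $(u,v,q)$ are interchanged. It therefore holds for any two comparable pairs in $A_0\times A_0$, with $p=G(x,y)$ and $q=G(u,v)$.

Define

$$s_0=x_0,\qquad s_1=y_0,\qquad s_{n+2}=G(s_n,s_{n+1})\quad(n\ge0).\tag{2.3}$$

Then $s_0\preceq x_1=s_2$ and $s_1\succeq y_1=G(y_0,x_0)\succeq G(y_0,x_1)=s_3$. By (2.2), any two consecutive relations in the list

$$s_0\preceq s_2,\qquad s_1\succeq s_3,\qquad s_2\preceq s_4,\qquad s_3\succeq s_5,\qquad\dots\tag{2.4}$$

imply the next one, so all of them hold.

We may thus apply (2.1) to $(x,y)=(s_n,s_{n+1})$ and $(u,v)=(s_{n+2},s_{n+3})$. The minimum vanishes because $p=s_{n+2}=u$. Hence $e_n=d(s_n,s_{n+2})$ satisfies

$$e_{n+2}\le a\,e_n+b\,e_{n+1}.\tag{2.5}$$

Summing gives

$$\sum_{n=0}^m e_n\le e_0+e_1+(a+b)\sum_{n=0}^m e_n\qquad(m\ge2),\tag{2.6}$$

so $\sum_n e_n<\infty$, since $a+b<1$. Therefore $\{s_{2n}\}$ and $\{s_{2n+1}\}$ are Cauchy sequences in the complete set $A_0$. Denote their limits by $x^*$ and $y^*$.

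Let $(u,v)$ be either $(x^*,y^*)$ or $(y^*,x^*)$. As $n\to\infty$ through the even or the odd integers, respectively, we have $s_n\to u$, $s_{n+1}\to v$ and $s_{n+2}\to u$. Under (a),

$$d(u,F(u,v))=\lim d(s_{n+2},F(s_n,s_{n+1}))=d(A,B).$$

Under (b), (2.4) shows that $(s_n,s_{n+1})$ is comparable with $(u,v)$ for these $n$. By (2.1),

$$d(s_{n+2},G(u,v))\le a\,d(s_n,u)+b\,d(s_{n+1},v)+L\,d(s_{n+2},u)\longrightarrow0.$$

So $G(u,v)=u$, and again $d(u,F(u,v))=d(A,B)$. As this holds for both choices of $(u,v)$, the pair $(x^*,y^*)$ is a coupled best proximity point. □

For existence we compared a solution of the recurrence with its own shift. For uniqueness we compare a solution with a periodic one.

**Theorem 2.2** ([7, Theorem 2.2]). *Assume the hypotheses of Theorem 2.1, and assume that any two pairs in $A_0\times A_0$ are comparable with a common pair in $A_0\times A_0$. Then $F$ has exactly one coupled best proximity point.*

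*Proof.* Let $(x,y)$ be a coupled best proximity point, and let $(u,v)\in A_0\times A_0$ be comparable with it. The sequence $\{c_n\}=(x,y,x,y,\dots)$ satisfies $c_{n+2}=G(c_n,c_{n+1})$. Put $t_0=u$, $t_1=v$ and $t_{n+2}=G(t_n,t_{n+1})$.

By (2.2) and induction, $(c_n,c_{n+1})$ and $(t_n,t_{n+1})$ are comparable for every $n$. When (2.1) is applied to them, the minimum vanishes because $d(c_{n+2},c_n)=0$. Hence $e_n=d(c_n,t_n)$ satisfies (2.5), and therefore (2.6), so $e_n\to0$. This shows that

$$(x,y)=\lim_{n\to\infty}(t_{2n},t_{2n+1}).$$

The right side depends only on $(u,v)$. By hypothesis, one pair $(u,v)$ serves for any two coupled best proximity points, so they coincide. □

**Example 2.3.** Give $X=\mathbb R\times\{0,1\}\times\{0,1\}$ the Euclidean metric. Let $(\xi,i,k)\preceq(\eta,j,l)$ mean that $\xi\le\eta$, $i=j$ and $k=l$. Let $A$ and $B$ consist of the points with last coordinate $0$ and $1$, respectively. Then $d(A,B)=1$, $A_0=A$ and $B_0=B$. Define

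$$F\big((\xi,i,0),(\eta,j,0)\big)=\Big(\frac\xi8-\frac\eta4,\ i,\ 1\Big).$$

The mapping $G$ has the same formula with last coordinate $0$. Thus $F$ is continuous, has the proximal mixed monotone property, and satisfies (2.1) with $a=\frac18$, $b=\frac14$ and $L=0$.

For $x_0=(-1,0,0)$ and $y_0=(\frac12,1,0)$ we get $x_1=(-\frac14,0,0)\succeq x_0$ and $y_1=(\frac5{16},1,0)\preceq y_0$, so Theorem 2.1 applies. The sequence (2.3) is

$$s_{2n}=(-4^{-n},0,0),\qquad s_{2n+1}=\big(\tfrac12\cdot4^{-n},1,0\big).$$

It diverges, while its even and odd terms yield the coupled best proximity point $\big((0,0,0),(0,1,0)\big)$.

The comparability condition of Theorem 2.2 excludes this behaviour.

**Corollary 2.4.** *Under the hypotheses of Theorem 2.2, the coupled best proximity point has the form $(x^*,x^*)$, and the whole sequence (2.3) converges to $x^*$.*

*Proof.* Let $x^*$ and $y^*$ be the limits of the even and odd terms of (2.3). Both $(x^*,y^*)$ and $(y^*,x^*)$ are coupled best proximity points, so $x^*=y^*$ by Theorem 2.2. □
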